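\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assum}{Assumption}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Overparameterization of the residual stream:\\ generic convergence of deep ResNet to zero loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow on an infinitely deep and wide residual network (ResNet) in the mean-field scaling is known to reach zero loss if one assumes that it converges to a suitable limit, or that the initial loss is small. We remove both assumptions for generic initializations. For the conventional ResNet with $\tanh$ activation and a trained linear readout, and for any finite training set, we prove that the initializations from which the weights converge and the loss decays exponentially form an open and dense set. Distance is measured in spectral norm, and a perturbation may append finitely many channels to the hidden state. The conclusion passes to all sufficiently deep and wide finite ResNets, and an explicit perturbation makes the population loss arbitrarily small. The main tool is a conservation law that prevents the backpropagated signal from vanishing, however far the weights move. The same law shows that a finite ResNet with linearly independent inputs and a trained embedding reaches zero loss from almost every initialization, once the dimension of its hidden state exceeds the input dimension plus twice the number of neurons. For ReLU, linear dependence on the number of neurons is necessary.
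\end{abstract}

\section{Introduction}
Gradient descent routinely fits deep residual networks (ResNets) to their training data, although the loss is not convex and the weights travel far from their starting point. The mean-field theory of \cite{Lu,Ding} describes this process at infinite depth and width. Its zero-loss theorem, due to Ding, Chen, Li, and Wright \cite{Ding}, is conditional: if the distribution of the weights converges in training time, and if the limit has full support at some depth, then the limit has zero loss. Both hypotheses concern the outcome of training, so the following question remains.

\emph{From which initializations does the training of a deep ResNet reach zero loss?}

We show that it does so from an open and dense set of initializations, provided that the dimension of the hidden state is allowed to grow. The proof uses three tools: a conservation law, an analysis of a thin group of layers next to the input, and a stability estimate that does not depend on the dimension.

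A ResNet has three sizes: the number $L$ of layers, the number $M$ of neurons per layer, and the dimension $D$ of the hidden state, also called the \emph{residual stream}. The gradient at a given layer is the product of a forward feature and a backward signal. Gr\"onwall's inequality bounds the backward signal from below only by a quantity that is exponentially small in the distance traveled by the weights, and this is the main reason why existing results are local. Increasing $L$ and $M$ does not improve this bound, but increasing $D$ does. A wide stream contains a direction that the readout detects and that no neuron reads. Training changes all the weights, so this direction moves, but the conservation law shows that it never disappears and never weakens.

Section~\ref{sec:setup} describes the model, and Section~\ref{sec:notations} collects notation and definitions. The convergence theorems are in Section~\ref{sec:conv}, and the supporting well-posedness theorem is in Section~\ref{sec:wellposed}. All proofs are in the appendix.

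Earlier work falls into three groups. The first linearizes the network around its initialization \cite{AllenZhu,Du}. This gives global convergence, but in a regime where the features hardly move \cite{Lazy}.

The second group works in the mean-field regime, which also describes deep ResNets of small width \cite{Chizat,CCM}. Following \cite{CB}, the papers \cite{Lu,Ding,Ding2} prove optimality of the limit, assuming that there is one; such an assumption is still made in recent work on shallow models \cite{Petit}. Barboni, Peyr\'e, and Vialard \cite{BPV} prove convergence when the initial loss is small compared with the conditioning of the initial kernel; see also \cite{Marion,BHFP}. With a regularizer, one has convergence to a critical point \cite{Isobe}, or a local Polyak--\L ojasiewicz inequality for generic data \cite{DD}. Herty and Liu \cite{HL} list the passage from local to global convergence as open for deep mean-field transformers.

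The third group uses conserved differences of Gram matrices \cite{Arora,DHL}. For two-layer \emph{linear} networks, a spectral gap of the conserved matrix gives global exponential convergence \cite{Min,ZP}, and we borrow this idea. Zhang and Peyr\'e \cite{ZP} apply it layer by layer to linear ResNets, where they must assume that the residual maps stay bounded during training. Conservation laws of nonlinear residual blocks are studied in \cite{MGP}. We use one law for the whole nonlinear network. It comes from the familiar fact that the residual stream has no preferred basis \cite{Elhage}. Extra channels were proposed in \cite{Dupont} to increase expressive power; here they control the optimization.

\section{ResNet and gradient flow}\label{sec:setup}
We regard $\RR^d\subset\RR^D\subset\ell^2$ by padding with zeros, and call the coordinate directions $e_1,e_2,\dots$ \emph{channels}. For an input $x\in\RR^d$, the conventional ResNet computes
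\begin{equation}\label{eqn:disRes}
z_0=x,\qquad z_{l+1}=z_l+\frac1{ML}\sum_{m=1}^M u_{l,m}\,\sigma(w_{l,m}\cdot z_l+b_{l,m}),\qquad F(x)=a\cdot z_L .
\end{equation}
Here $0\le l<L$, the neurons are $\theta_{l,m}=(u_{l,m},w_{l,m},b_{l,m})\in\RR^{2D+1}$, and $a\in\RR^D$ is the readout. Given an input distribution $\mu$ and labels $y(x)$, the loss is
\[
E=\tfrac12\,\EE\big[r(x)^2\big],\qquad r=F-y,
\]
where $\EE$ denotes the average over $x\sim\mu$. Gradient descent with vanishing step size becomes
\begin{equation}\label{eqn:disflow}
\dot a=-\nabla_aE,\qquad \dot\theta_{l,m}=-ML\,\nabla_{\theta_{l,m}}E ,
\end{equation}
where the dot is the derivative in the training time $s$. This is the scaling of \cite{Ding}. Unlike that paper, we train the readout and use no regularizer.

\subsection{The limit of infinite depth and width}
In the limit, neurons are labeled by $\omega=(t,\xi)\in\Omega=[0,1]^2$, where $t$ is the depth. The parameter is $\Theta=(a,u,w,b)$, with $\theta=(u,w,b)\in L^2(\Omega;\RR^{2D+1})$. The network becomes
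\begin{equation}\label{eqn:meanRes}
z(t;x)=x+\int_{t'<t}u_{\omega'}\,\sigma(h_{\omega'}(x))\rd\omega',\qquad
h_\omega(x)=w_\omega\cdot z(t;x)+b_\omega,\qquad F(x)=a\cdot z(1;x),
\end{equation}
and training is the gradient flow in $\RR^D\times L^2(\Omega;\RR^{2D+1})$,
\begin{equation}\label{eqn:flow}
\dot\Theta=-\nabla E(\Theta).
\end{equation}
Let $\rho(\cdot,t,s)$ be the law of $\theta_{(t,\xi)}(s)$ for uniform $\xi$, and let $p(t;x)$ be the derivative of $F(x)$ with respect to $z(t;x)$. Then \eqref{eqn:flow} is the particle form of the equation of \cite{Ding},
\[
\partial_s\rho=\nabla_\theta\cdot\Big(\rho\,\nabla_\theta\frac{\delta E}{\delta\rho}\Big),\qquad
\frac{\delta E}{\delta\rho}(\theta,t)=\EE\big[r(x)\;p(t;x)\cdot u\;\sigma(w\cdot z(t;x)+b)\big],
\]
coupled with the equation for $a$.

\subsection{Contributions}
\begin{itemize}
\item[--] Contribution 1: For arbitrary finite data, the mean-field flow converges exponentially to zero loss from an open and dense set of initializations: Theorem~\ref{thm:generic}. Genericity cannot be replaced by full support: Proposition~\ref{prop:failure}.
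\item[--] Contribution 2: For arbitrary $\mu$ and $y$, an explicit modification of any initialization makes the final loss as small as desired, while barely changing the outputs over a prescribed time interval: Theorem~\ref{thm:population}.
\item[--] Contribution 3: For finite networks and linearly independent inputs, convergence holds from almost every initialization when $D\ge 2LM+d+1$, and can fail on an open set when $D\le LM$: Theorem~\ref{thm:wide}.
\end{itemize}
Theorem~\ref{thm:finite} transfers the first two contributions to finite ResNets, with $D$ fixed as $L$ and $M$ grow.

\section{Notation, assumptions, and definitions}\label{sec:notations}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2$ norm over $\Omega$ or over $\mu$, as appropriate. The spectral norm of the inner weights is $\|w\|_{\op}=\sup_{|e|=1}\|w\cdot e\|$. The next assumption is in force everywhere except in Theorem~\ref{thm:wide}.

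\begin{assum}\label{assum}\leavevmode
\begin{enumerate}
\item The activation $\sigma$ is $C^2$, with $|\sigma|,|\sigma'|,|\sigma''|\le1$ and $\sigma(0)=0$. As $h\to\pm\infty$, we have $\sigma(h)\to\pm1$ and $h^3\sigma'(h)\to0$.
\item The probability measure $\mu$ is supported in $\{|x|\le R\}$, and $y\in L^2(\mu)$.
\end{enumerate}
\end{assum}
The main example is $\sigma=\tanh$. We speak of \emph{finite data} when $\mu=\frac1n\sum_{i=1}^n\delta_{x_i}$ with distinct $x_i$. No relation between $n$ and $d$ is assumed, and the labels are arbitrary.

\begin{definition}\label{def:admissible}
A parameter $\Theta$ is \emph{admissible} if $\int_\Omega \exp(c|u_\omega|)\rd\omega<\infty$ for some $c>0$. Let $\cI_D$ be the set of admissible parameters with $D$ channels. We equip $\cI=\bigcup_{D\ge d}\cI_D$ with the metric
\[
\dist(\Theta,\Theta')=|a-a'|+\|u-u'\|+\|w-w'\|_{\op}+\|b-b'\|.
\]
\end{definition}
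Gaussian and uniform initializations are admissible. On each $\cI_D$, this metric is equivalent to the $L^2$ metric.

\begin{definition}\label{def:trainable}
For finite data, $\Theta$ is \emph{trainable} if the flow \eqref{eqn:flow} started at $\Theta$ converges in $L^2$ to a parameter at which $E=0$ and the parameter gradients $\nabla F(x_1),\dots,\nabla F(x_n)$ are linearly independent.
\end{definition}

\begin{definition}\label{def:widen}
Fix an orthonormal basis $(\psi_j)_{j\ge1}$ of $L^2(\Omega)$. For $\Theta\in\cI_D$, $\epsilon>0$, and $N\ge1$, the \emph{widening} $\Theta^{\epsilon,N}\in\cI_{D+N+1}$ is obtained by the replacements
\[
a\mapsto a+\epsilon\, e_{D+1},\qquad w_\omega\mapsto w_\omega+\epsilon\sum_{j\le N}\psi_j(\omega)\,e_{D+1+j}.
\]
\end{definition}
Initially no neuron writes to the new channels, so the function $F$ is unchanged. Moreover, $\dist(\Theta^{\epsilon,N},\Theta)=2\epsilon$ for every $N$.

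\section{Convergence of the gradient flow}\label{sec:conv}

\subsection{Main result: generic convergence to zero loss}
We first observe that an initialization with full support at every depth may fail, however large $D$ is.

\begin{proposition}\label{prop:failure}
Let $d=1$, with inputs $-1,0,1$ and labels $0,1,0$. For any $D$, start \eqref{eqn:flow} with $a\in\RR e_1$ and with the standard Gaussian law on $\RR^{2D+1}$ at every depth. Then $E(s)\ge1/12$ for all $s$.
\end{proposition}

The cause is a symmetry that confines the hidden state to a line, as in the invariant subspace lemma of \cite{CCM}. Our main theorem says that failure, whatever its cause, is exceptional.

\begin{theorem}\label{thm:generic}
Suppose that Assumption~\ref{assum} holds and that the data are finite. Then the trainable initializations form an open and dense subset of $(\cI,\dist)$. For each of them there are $C,c>0$ such that $E(s)\le Ce^{-cs}$ for all $s\ge0$.
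\end{theorem}

The proof is in Appendix~\ref{app:generic}. For a direction $e$ orthogonal to the inputs, the flow conserves
\[
Q(e)=(a\cdot e)^2+\|w\cdot e\|^2-\|u\cdot e\|^2 .
\]
After a widening with $N=\infty$, the map $e\mapsto(a\cdot e,\,w\cdot e)$ from the new channels to $\RR\times L^2(\Omega)$ therefore stays invertible, with inverse of norm at most $1/\epsilon$. The preimage of $(1,0)$ is a \emph{bypass}: whatever a neuron writes in that direction reaches the output without affecting any later neuron. It follows that, at all times,
\begin{equation}\label{eqn:keyintro}
\|\nabla E\|\ge\epsilon\,\big\|\EE[r\,\sigma(h)]\big\| .
\end{equation}
The backward signal does not appear on the right.

It remains to find neurons that still distinguish the inputs. When the weights have traveled a distance $\Lambda$, the layers of depth $t\lesssim\Lambda^{-2}$ still see almost the original inputs. A second small perturbation keeps most of their neurons saturated, and \eqref{eqn:keyintro} then gives $\|\nabla E\|\gtrsim\|r\|/(1+\Lambda)$. Since $\int^\infty\mathrm{d}\Lambda/(1+\Lambda)=\infty$, the path has finite length and ends at zero loss. Inequalities with this borderline decay were used by Gassiat and Suciu \cite{GS} for a control problem. Finally, a stability argument allows us to take $N$ finite.

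\begin{remark}[Scope of Theorem~\ref{thm:generic}]\label{rmk:scope}
The theorem does not rest on lazy training. By density and Theorem~\ref{thm:wellposed}, any mean-field trajectory, with all the movement of its weights and features, is approximated on any bounded time interval by trajectories that go on to zero loss. The constants $C,c$ depend on the approximating trajectory.

The density statement has two limitations. We obtain no explicit bound on the number $N$ of added channels. Also, the widening is small in spectral norm, but its $L^2$ norm $\epsilon\sqrt{N+1}$ need not be small. We do not prove density within a fixed $\cI_D$.
\end{remark}

\subsection{The population loss}
We now allow general $\mu$, including the distributions with a density considered in \cite{Ding}. Fix a map $\xi\mapsto(\nu_\xi,\nu^0_\xi)\in\RR^d\times\RR$ on $[0,1]$ whose law is uniform on the unit sphere of $\RR^{d+1}$.

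\begin{theorem}\label{thm:population}
Suppose that Assumption~\ref{assum} holds, and let $\Theta\in\cI$. For $\epsilon\in(0,1)$, $T>0$, and $N\ge1$, let $\bar\Theta$ be obtained from $\Theta$ by setting
\[
u_\omega=0,\qquad (w_\omega,b_\omega)=T(\nu_\xi,\nu_\xi^0)\qquad\text{for }t<\epsilon .
\]
Let $F_s$ and $F'_s$ be the outputs along the flows from $\Theta$ and from $\Theta'=\bar\Theta^{\epsilon,N}$.
\begin{enumerate}
\item For each $S$, we have $\sup_{s\le S,\,|x|\le R}|F_s'(x)-F_s(x)|\to0$ as $\epsilon\to0$, uniformly in $T$ and $N$.
\item Fix $\epsilon$ and $\delta>0$. If $T$ is large enough, and then $N$ is large enough, the flow from $\Theta'$ satisfies $\lim_{s\to\infty}E(s)<\delta$. For finite data, $\Theta'$ is moreover trainable.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:population}. This modification is not small in the metric $\dist$, because $T$ is large, but by part 1 its effect over a given time interval is small. The data enter only through how large $T$ and $N$ must be.

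\subsection{Global convergence of finite-sized ResNet}
The network \eqref{eqn:disRes} is \emph{sampled from} $\Theta\in\cI_D$ if it has the same readout and $\theta_{l,m}=\theta_{\omega_{l,m}}$, where the $\omega_{l,m}$ are independent and uniform on $[\frac lL,\frac{l+1}L)\times[0,1]$.

\begin{theorem}\label{thm:finite}
Suppose that Assumption~\ref{assum} holds. Let $E_{L,M}(s)$ be the loss along \eqref{eqn:disflow} for a network sampled from $\Theta\in\cI_D$.
\begin{enumerate}
\item If the data are finite and $\Theta$ is trainable, there are $C,c>0$ such that
\[
\mathbb P\big(E_{L,M}(s)\le Ce^{-cs}\ \text{for all }s\ge0\big)\to1\qquad\text{as }\min(L,M)\to\infty .
\]
\item If $E(S)<\delta$ for the mean-field flow from $\Theta$, then $\mathbb P(E_{L,M}(S)<\delta)\to1$ in the same limit.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:generic}, this gives the conclusion sought in \cite{Ding} for generic initializations. For finite data it gives more: one network of fixed size reaches every accuracy, at a rate independent of $L$ and $M$. The proof is in Appendix~\ref{app:finite}.

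\subsection{Almost every initialization for a wide stream}
When $D$ is comparable to the total number of neurons, no perturbation and no limit is needed. In this subsection we set $z_0=Vx$ in \eqref{eqn:disRes}, and train the embedding $V\in\RR^{D\times d}$ by $\dot V=-\nabla_VE$. The activation is any $C^1$ function or ReLU, and the biases may be omitted. For ReLU, gradients are understood as Clarke subgradients.

Let $\mathbf W$ be the $(LM+1)\times D$ matrix with rows $a$ and $w_{l,m}/\sqrt{LM}$. Let $\mathbf U$ be the $(LM+d)\times D$ matrix whose rows are the columns of $V$ and the vectors $u_{l,m}/\sqrt{LM}$. Let $\sqrt\gamma$ be the $(LM+1)$-st largest singular value of the restriction of $\mathbf W$ to $\ker\mathbf U$ at $s=0$, with $\gamma=0$ if this kernel has dimension at most $LM$.

\begin{theorem}\label{thm:wide}
Let $x_1,\dots,x_n$ be linearly independent, and let $\lambda>0$ be the least eigenvalue of $\frac1n(x_i\cdot x_j)_{i,j}$. For all labels and all $L,M,D$, every trajectory satisfies
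\[
E(s)\le e^{-2\gamma\lambda s}E(0).
\]
\begin{enumerate}
\item If $D\ge2LM+d+1$, then $\gamma>0$ for Lebesgue-almost every initialization.
\item Let $D\ge9(LM+d)$. If $a\sim\mathcal N(0,I/D)$ and $w_{l,m}\sim\mathcal N(0,I)$ are independent of each other and of $\mathbf U$, then $\gamma\ge1/4$ with probability at least $1-e^{-D/200}$.
\item Let $D\le LM$, let $\sigma$ be ReLU without biases, and let the labels be positive. Then there is a nonempty open set of initializations from which $E(s)\ge\frac12\|y\|^2$ for all $s$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:wide}. No bound on the weights or on the initial loss is required. Linearly independent inputs were used in \cite{CVB} to obtain convergence with feature learning in shallow networks. For ResNets, Shamir \cite{Shamir} compares local minima with linear predictors, and obtains an algorithmic guarantee after changing the architecture. The open set in part 3 lies far from the usual random initializations; it shows only that the order $LM$ in part 1 cannot be lowered.

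\section{Well-posedness and stability}\label{sec:wellposed}
The following theorem shows that the flow is well defined, and that it is continuous for the metric of Definition~\ref{def:admissible} even when the number of channels varies.

\begin{theorem}\label{thm:wellposed}
Suppose that Assumption~\ref{assum} holds. For each $\Theta\in\cI_D$, equation \eqref{eqn:flow} has a unique global solution, which is unaffected by appending zero channels. If $\dist(\Theta^k,\Theta)\to0$ in $\cI$, then, uniformly on bounded time intervals, $\Theta^k(s)-\Theta^k\to\Theta(s)-\Theta$ in $L^2$, and
\[
\sup_{|x|\le R}\big(\|h^k(x)-h(x)\|+|F^k(x)-F(x)|\big)\to0 .
\]
\end{theorem}

Appendix~\ref{app:wellposed} proves a stronger version, which allows infinitely many channels and finite depth. A dimension-free formulation with bounded operators as initial weights, and an almost Lipschitz bound for its gradient, appear in \cite{CCM}. We give the details because we need to vary those operators.

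\section{Conclusion}
For the conventional sigmoidal ResNet in the mean-field regime, convergence to zero loss is a generic property of the initialization. The overparameterization that produces it is the width of the residual stream, acting through a conservation law.

Three questions remain open. The first is whether trainable initializations are dense in $\cI_D$ for some $D$ that depends only on the data. The second is whether the fluctuations of a finite network with independent Gaussian weights and $D\ll LM$ can play the role of our perturbation. The third is whether Theorem~\ref{thm:generic} holds for unbounded activations.

\appendix
\section*{Appendix}
The appendix is arranged as follows.
\begin{itemize}
\item[] Appendix~\ref{app:wellposed}: The model with infinitely many channels, and the proof of Theorem~\ref{thm:wellposed}.
\item[] Appendix~\ref{app:apriori}: The conservation law and two a priori estimates.
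\item[] Appendices~\ref{app:generic} and \ref{app:population}: Proofs of Theorems~\ref{thm:generic} and \ref{thm:population}.
\item[] Appendix~\ref{app:finite}: Proofs of Theorem~\ref{thm:finite} and Proposition~\ref{prop:failure}.
\item[] Appendix~\ref{app:wide}: Proof of Theorem~\ref{thm:wide}, which can be read on its own.
\end{itemize}
The main arguments are in Appendices~\ref{app:apriori} and \ref{app:generic}. Constants denoted by $C$ may change from line to line.

\section{Proof of Theorem~\ref{thm:wellposed}}\label{app:wellposed}

\subsection{The model on $\ell^2$}
Let $H=L^2(\Omega)$. We identify $u,w\in L^2(\Omega;\ell^2)$ with the Hilbert--Schmidt operators
\[
U:H\to\ell^2,\quad Ug=\int u_\omega g_\omega\rd\omega,\qquad W:\ell^2\to H,\quad (We)_\omega=w_\omega\cdot e .
\]
A \emph{generalized parameter} is a tuple $(a,U,W,b)$ with $a\in\ell^2$, $b\in H$, $U$ Hilbert--Schmidt, and $W$ merely bounded. Admissibility has the same meaning as before. Training adds to it an increment
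\[
X=(\tilde a,\tilde u,\tilde w,\tilde b)\in\cH=\ell^2\times L^2(\Omega;\ell^2)^2\times H ,
\]
and gradients and limits are taken in $\cH$.

For a Hilbert--Schmidt operator $K$ on $H$, let $[K]_L$ be obtained by multiplying its kernel $K(\omega,\omega')$ by $\one_{\lfloor Lt'\rfloor<\lfloor Lt\rfloor}$, or by $\one_{t'<t}$ if $L=\infty$. These maps are orthogonal projections for the Hilbert--Schmidt inner product, and $[K]_L\to[K]_\infty$ as $L\to\infty$. The operator $WU$ has kernel $(Wu_{\omega'})_\omega$. For $x\in\ell^2$, set $K=[WU]_L$ and define the forward and backward passes by
\begin{equation}\label{eqn:passes}
\begin{aligned}
h&=Wx+b+K\phi,& \phi&=\sigma(h),& F&=a\cdot(x+U\phi),\\
q&=U^*a+K^*\beta,& \beta&=\sigma'(h)\,q .
\end{aligned}
\end{equation}
These equations have unique solutions in $H$. Indeed, we can split $[0,1]$ into finitely many intervals whose diagonal blocks of $K$ have norm less than one, and solve on successive intervals by contraction. For $L=\infty$ and $\Theta\in\cI$, the forward pass is \eqref{eqn:meanRes}. For finite $L$ and weights that are constant on the cells of the $L\times M$ grid in $\Omega$, it is \eqref{eqn:disRes}.

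\begin{lemma}\label{lem:volterra}
Let $K=[K]_\infty$, and let $|K|$ have kernel $|K(\omega,\omega')|$. If $g,g_0\in H$ satisfy $|g|\le|g_0|+|K||g|$, or the same inequality with $|K|^*$, then $\|g\|\le\sqrt2\,\exp(\|K\|_{\HS}^2)\,\|g_0\|$.
\end{lemma}
\begin{proof}
Put $G(t)=\int_{t'<t}g^2\rd\omega'$ and $k(t)=\iint K((t,\xi),\omega')^2\rd\xi\rd\omega'$. By Cauchy--Schwarz, $G(t)\le2\|g_0\|^2+2\int_0^tkG$. Apply Gr\"onwall's inequality. For the adjoint, reverse the depth.
\end{proof}

In particular, $\|\beta\|$ is bounded in terms of $|a|$, $\|u\|$, and $\|W\|_{\op}$. With $B=[\beta\otimes\phi]_L$, the gradient of $F$ is
\begin{equation}\label{eqn:grad}
\nabla_aF=x+U\phi,\qquad\nabla_UF=a\otimes\phi+W^*B,\qquad\nabla_WF=\beta\otimes x+BU^*,\qquad\nabla_bF=\beta .
\end{equation}
To see this, mark with primes the quantities at $\Theta+X$. Then $h'-h=g+K(\phi'-\phi)$, where $g=\tilde Wx+\tilde b+(K'-K)\phi'$. Lemma~\ref{lem:volterra} gives $\|h'-h\|=O(\|X\|)$. The equation for $q$ gives
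\[
\langle U^*a,\phi'-\phi\rangle=\langle\beta,g\rangle+\big\langle q,\ \phi'-\phi-\sigma'(h)(h'-h)\big\rangle .
\]
The last term is at most $\|q\min(2,|h'-h|)\|\,\|h'-h\|=o(\|X\|)$, by dominated convergence. Expanding $g$ and $F'-F$ to first order yields \eqref{eqn:grad}.

For step functions and finite $L$, the gradient is again a step function, and the gradient flow in $\cH$ is \eqref{eqn:disflow}. For $L=\infty$, put $z(t)=x+U(\one_{t'<t}\,\phi)$ and $p(t)=a+W^*(\one_{t'>t}\,\beta)$. Then
\begin{equation}\label{eqn:pointwise}
q_\omega=u_\omega\cdot p(t),\qquad(\nabla_uF)_\omega=\phi_\omega\,p(t),\qquad(\nabla_wF)_\omega=\beta_\omega\,z(t).
\end{equation}

\begin{lemma}\label{lem:compare}
Consider $(\Theta,x)$ at infinite depth and $(\Theta',x')$ at depth $L\le\infty$. Suppose that $|x|$, $|a|$, $\|u\|$, $\|W\|_{\op}$, and their primed versions are at most $R_0$. Put
\begin{align*}
\Delta={}&|x'-x|+|a'-a|+\|u'-u\|+\|b'-b\|+\|(W'-W)x\|+\|(W'-W)U\|_{\HS}\\
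&+\|(W'-W)^*B\|_{\HS}+\|[WU]_L-K\|_{\HS}+\|[\beta\otimes\phi]_L-B\|_{\HS}.
\end{align*}
Then, with $C=C(R_0)$ and for every $A\ge1$,
\[
\|h'-h\|+|F'-F|\le C\Delta,\qquad\|\nabla F'-\nabla F\|\le C\big(A\Delta+\|u\,\one_{|u|>A}\|\big).
\]
\end{lemma}
\begin{proof}
We have $\|K'-K\|_{\HS}\le C\Delta$ and
\[
|h'-h|\le|W'x'+b'-Wx-b+(K'-K)\phi|+|K'|\,|h'-h| .
\]
The first bound follows from Lemma~\ref{lem:volterra}. Next,
\[
|\beta'-\beta|\le\min(2,|h'-h|)\,|q|+|U'^*a'-U^*a+(K'-K)^*\beta|+|K'|^*|\beta'-\beta| .
\]
By \eqref{eqn:pointwise}, $|q_\omega|\le C|u_\omega|$. So the first term on the right has norm at most $C(A\Delta+\|u\one_{|u|>A}\|)$, and by Lemma~\ref{lem:volterra} so has $\beta'-\beta$. The same bound follows for $B'-B$. Now use \eqref{eqn:grad} and the identity $W'^*B'-W^*B=W'^*(B'-B)+(W'-W)^*B$.
\end{proof}

It follows that $\phi$, $\beta$, and $\nabla F$ are continuous functions of $(x,X)$. Hence $E$ is $C^1$ on $\Theta+\cH$, with $\nabla E=\EE[r\nabla F]$. Every gradient flow satisfies
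\begin{equation}\label{eqn:energy}
\dot E=-\|\dot X\|^2,\qquad\|X(s)\|\le\sqrt{sE(0)}.
\end{equation}
If $u$ has an exponential moment, we may take $A$ proportional to $\log(\mathrm e+1/\Delta)$. This gives
\begin{equation}\label{eqn:osgood}
\|\nabla F'-\nabla F\|\le C\varpi(\Delta),\qquad\varpi(v)=v\log(\mathrm e+1/v),
\end{equation}
where $C$ also depends on that moment.

\subsection{Existence and uniqueness}\label{app:existence}
Let $\Theta$ be an admissible generalized parameter, and fix $S$. By \eqref{eqn:pointwise}, there is $C_1$ such that $|(\nabla_uE)_\omega|\le C_1$ a.e.\ on the ball $\|X\|\le\sqrt{SE(0)}+1$. Let $\Pi$ be the radial projection onto this ball, followed by the pointwise radial truncation of $\tilde u$ at level $C_1S$. The map $\Pi$ is $1$-Lipschitz. By \eqref{eqn:osgood}, the vector field $X\mapsto-\nabla E(\Theta+\Pi X)$ is bounded and has modulus of continuity $C\varpi$.

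Osgood's theorem states that an ODE in a Banach space has a unique local solution if its vector field has a modulus $\varpi$ with $\int_0^1\mathrm{d}v/\varpi(v)=\infty$ \cite[Theorem 3.2]{BCD}. Our field is bounded, so the solution is global. It satisfies $|\tilde u_\omega(s)|\le C_1s$, and by \eqref{eqn:energy} it does not leave the ball before time $S$. Thus $\Pi X=X$ on $[0,S]$, and $X$ solves \eqref{eqn:flow}. Every solution of \eqref{eqn:flow} obeys the same two bounds, which proves uniqueness.

The construction can be carried out in any closed subspace of $\cH$ preserved by $\Pi$ and by the vector field. Such a subspace is therefore invariant. In particular, zero channels remain zero.

\subsection{Stability}
Write $\Theta^k\rightsquigarrow\Theta$ if $(a^k,u^k,b^k)\to(a,u,b)$ in norm, while $W^k\to W$ and $(W^k)^*\to W^*$ strongly. Convergence in $\dist$ implies this convergence. In the next two lemmas, $\Theta$ is an admissible generalized parameter, $X(s)$ is the increment along its flow, and $\Theta^k\rightsquigarrow\Theta$. The $k$-th network has depth $L_k\le\infty$, with $L_k\to\infty$.

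\begin{lemma}\label{lem:stability}
Let $X^k$ be uniformly bounded solutions on $[0,S]$ of
\[
\dot X^k=-\EE\big[(F^k(x+\iota^k)-y(x))\,\nabla F^k(x+\iota^k)\big],\qquad X^k(0)=0,
\]
where $F^k$ has parameter $\Theta^k+X^k$ and $\sup_{x,s}|\iota^k(x,s)|\to0$. Then $X^k\to X$, $h^k(x+\iota^k)\to h(x)$, and $F^k(x+\iota^k)\to F(x)$, uniformly for $s\le S$ and $|x|\le R$.
\end{lemma}
\begin{proof}
Along the limiting flow, $x$, $U$, $WU$, $\beta\otimes\phi$, and $B$ range over compact sets. Strong convergence of operators is uniform on compact sets. Hence the quantity $\Delta$ in Lemma~\ref{lem:compare} is at most $Cd_k(s)$, where $d_k=\|X^k-X\|+\varepsilon_k$ for some sequence $\varepsilon_k\to0$. The exponential moment of $u(s)$ is bounded on $[0,S]$, because $|\tilde u|\le C_1S$. So \eqref{eqn:osgood} gives $d_k(s)\le\varepsilon_k+C\int_0^s\varpi(d_k)$. Since $\int_0^1\mathrm{d}v/\varpi(v)=\infty$, we get $d_k\to0$ uniformly. Lemma~\ref{lem:compare} gives the other two claims.
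\end{proof}

With $\iota^k=0$, boundedness follows from \eqref{eqn:energy}. This completes the proof of Theorem~\ref{thm:wellposed}. For trainable parameters, stability extends to infinite time.

\begin{lemma}\label{lem:open}
Let the data be finite and let $\Theta$ be trainable. Suppose that each $\Theta^k$ is either admissible with $L_k=\infty$, or a finite network. Then for large $k$ the flow from $\Theta^k$ has the properties in Definition~\ref{def:trainable}, and its loss is at most $Ce^{-cs}$, with $C,c>0$ independent of $k$.
\end{lemma}
\begin{proof}
Let $X_\infty=\lim X(s)$. Apply Lemma~\ref{lem:compare} at $\Theta+X_\infty$, first choosing $A$ large and then $\Delta$ small. We obtain $\delta,\kappa>0$ such that
\[
\|\EE[g\nabla F^k]\|\ge\kappa\|g\|\qquad\text{for all }g\in L^2(\mu),
\]
for all large $k$ and at all increments within $2\delta$ of $X_\infty$. In this ball, $\dot E^k\le-2\kappa^2E^k$ and $\|\dot X^k\|\le-\kappa^{-1}\frac{\mathrm d}{\mathrm ds}\|r^k\|$. Choose $S$ with $\|X(S)-X_\infty\|<\delta$ and $\|r(S)\|<\kappa\delta$. By Lemma~\ref{lem:stability}, the same two inequalities hold for $X^k$ when $k$ is large. After time $S$, the path $X^k$ therefore has length less than $\delta$ and never leaves the ball. All the claims follow.
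\end{proof}

\section{A priori estimates for the widened network}\label{app:apriori}
Let $\bar\Theta\in\cI_D$ and $\epsilon\in(0,1)$. Define $J:\ell^2\to H$ by $Je_{D+1+j}=\psi_j$ for $j\ge1$, and $Je_i=0$ for $i\le D+1$. Definition~\ref{def:widen} with $N=\infty$ adds $\epsilon J$ to $W$ and produces an admissible generalized parameter. Moreover,
\begin{equation}\label{eqn:truncate}
\bar\Theta^{\epsilon,N}\rightsquigarrow\bar\Theta^{\epsilon,\infty}\qquad\text{as }N\to\infty .
\end{equation}
Throughout this section we follow the flow from $\bar\Theta^{\epsilon,\infty}$.

\subsection{The conservation law}
\begin{lemma}\label{lem:bypass}
At every time $s$ there is $e\in\ell^2$ with $a\cdot e=1$, $We=0$, and $|e|\le1/\epsilon$. Consequently,
\begin{equation}\label{eqn:key}
\|\EE[g\nabla F]\|\ge\epsilon\,\|\EE[g\,\phi]\|\qquad\text{for all }g\in L^2(\mu).
\end{equation}
\end{lemma}
\begin{proof}
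Let $\mathcal K$ be the closed span of $\{e_i:i>D\}$, and fix $e\in\mathcal K$. Since $e\cdot x=0$, formula \eqref{eqn:grad} gives
\begin{align*}
(a\cdot e)(e\cdot\nabla_aF)+\langle We,(\nabla_WF)e\rangle
&=(a\cdot e)\langle U^*e,\phi\rangle+\langle We,BU^*e\rangle\\
&=\langle U^*e,(\nabla_UF)^*e\rangle .
\end{align*}
Multiply by $r$ and average over $x$. This shows that $Q(e)=(a\cdot e)^2+\|We\|^2-\|U^*e\|^2$ is constant in $s$. Its initial value is $\epsilon^2|e|^2$.

Thus the operator $\mathcal W(s):\mathcal K\to\RR\times H$, $e\mapsto(a\cdot e,We)$, satisfies $\|\mathcal W(s)e\|\ge\epsilon|e|$ for all $s$. It is norm-continuous in $s$, and $\mathcal W(0)/\epsilon$ is unitary. Whenever $\mathcal W(s)$ is invertible, its inverse has norm at most $1/\epsilon$, so every operator at distance less than $\epsilon$ from it is invertible too. By uniform continuity on bounded intervals, $\mathcal W(s)$ is invertible for all $s$.

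Take $e=\mathcal W(s)^{-1}(1,0)$. By \eqref{eqn:grad}, $(\nabla_UF)^*e=(a\cdot e)\phi+B^*We=\phi$ for every $x$. This proves \eqref{eqn:key}.
\end{proof}

\subsection{The first layers and the length of the path}
Fix $\tau_0,\eta\in(0,1]$, and define
\[
\Lambda(s)=\int_0^s\|\nabla E\|\rd s',\qquad\tau(s)=\big(\tau_0^{-1/2}+\Lambda(s)/\eta\big)^{-2}.
\]
The function $\tau$ is nonincreasing, with $\tau(0)=\tau_0$ and $\sqrt{\tau}\,\Lambda\le\eta$. We measure the movement of the inner weights of a neuron by
\[
G_\omega=(R+1)|\tilde w_\omega|+|\tilde b_\omega| .
\]
Since $X$ is $C^1$ in $\cH$, we may choose versions that are absolutely continuous in $s$ for a.e.\ $\omega$ and satisfy the flow equation for a.e.\ $(s,\omega)$.

\begin{lemma}\label{lem:window}
Suppose that $\bar u_\omega=0$ for $t<\tau_0$. Fix $s$, and put $\tau=\tau(s)$ and $P_\omega=\int_0^s|\dot u_\omega|\rd s'$. Then $\|P\|\le\eta/\sqrt\tau$. There is $\zeta\in H$ with $\|\zeta\|\le\epsilon\eta$ such that, for $t<\tau$ and $|x|\le R$, and at all times $s'\le s$,
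\[
|z(t;x)-x|\le\eta,\qquad|h_\omega(x)-\bar w_\omega\cdot x-\bar b_\omega|\le\eta|\bar w_\omega|+G_\omega+\zeta_\omega .
\]
\end{lemma}
\begin{proof}
Minkowski's inequality gives $\|P\|\le\Lambda(s)\le\eta/\sqrt\tau$. For $t<\tau$ we have $|u_\omega(s')|\le P_\omega$. Hence $|z(t;x)-x|\le\int_{t'<\tau}P\le\eta$. By \eqref{eqn:passes} and $Jx=0$,
\[
h_\omega=(\bar w_\omega+\tilde w_\omega)\cdot z(t)+\bar b_\omega+\tilde b_\omega+\epsilon\int_{t'<t}(Ju_{\omega'})_\omega\,\phi_{\omega'}\rd\omega' .
\]
The last term is bounded by $\zeta_\omega=\epsilon\int_0^s\int_{t'<\tau}|(J\dot u_{\omega'})_\omega|\rd\omega'\rd s'$. Since $\|J\|_{\op}=1$, Minkowski's inequality gives $\|\zeta\|\le\epsilon\int_{t'<\tau}P\le\epsilon\eta$.
\end{proof}

\begin{lemma}\label{lem:length}
Let $\alpha>0$ and $Y>\|r(0)\|$, and set
\begin{equation}\label{eqn:tau1}
\tau_1=\tau_0\exp\big(-3Y/(\alpha\eta)\big).
\end{equation}
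Suppose that $\|\nabla E\|\ge\alpha\sqrt{\tau(s)}\,\|r\|$ whenever $\tau(s)\ge\tau_1$. Then $\tau(s)>\tau_1$ for all $s$, the increment $X(s)$ converges, and $E(s)\to0$.
\end{lemma}
\begin{proof}
The flow stops if $r=0$. As long as $r\neq0$ and $\tau\ge\tau_1$,
\[
-\frac{\mathrm d}{\mathrm ds}\|r\|=\frac{\|\nabla E\|^2}{\|r\|}\ge\alpha\sqrt\tau\,\dot\Lambda=\frac{\alpha\eta}2\,\frac{\mathrm d}{\mathrm ds}\log\frac1\tau .
\]
Hence $\log(\tau_0/\tau)\le2Y/(\alpha\eta)$, and $\tau$ never reaches $\tau_1$. It follows that $\Lambda\le\eta/\sqrt{\tau_1}$ and $\dot E\le-2\alpha^2\tau_1E$ at all times.
\end{proof}

In both applications, $\bar\Theta$ is obtained from a given $\Theta=(a_0,u_0,w_0,b_0)$ by changing only the neurons with $t<\tau_0$, and setting their outer weights to zero. Since $|\sigma|\le1$, we can always take
\begin{equation}\label{eqn:Y}
Y=(|a_0|+1)(R+\|u_0\|)+\|y\|+1 .
\end{equation}

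\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}
Openness and the exponential rate follow from Lemma~\ref{lem:open}. To prove density, fix $\Theta\in\cI_D$ and $\epsilon\in(0,1)$.

\paragraph{Step 1: The perturbation.}
Choose a unit vector $\nu\in\RR^d$ for which the numbers $\nu\cdot x_i$ are distinct. After relabeling the inputs, choose thresholds with
\[
\vartheta_1<\nu\cdot x_1<\vartheta_2<\nu\cdot x_2<\dots<\vartheta_n<\nu\cdot x_n ,
\]
and choose $\chi\in(0,1]$ with $|\nu\cdot x_i-\vartheta_j|\ge\chi$ for all $i,j$. The matrix $\Sigma_{ji}=\sign(\nu\cdot x_i-\vartheta_j)$ is invertible: its first row is $(1,\dots,1)$, and row $j$ minus row $j+1$ is twice the $j$-th unit vector. By continuity, there are $\kappa,h_0>0$ such that
\begin{equation}\label{eqn:signs}
\frac1n\sum_{j=1}^n\Big|\frac1n\sum_{i=1}^n\sigma(h_{ji})\,v_i\Big|^2\ge\frac{\kappa^2}n\sum_{i=1}^n|v_i|^2
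\qquad\text{whenever }\Sigma_{ji}h_{ji}\ge h_0\text{ for all }i,j .
\end{equation}
This holds for scalars $v_i$, and hence coordinatewise for $v_i\in\ell^2$.

Set $\eta=\chi/(6\sqrt n)$ and $\alpha=\epsilon\kappa/\sqrt2$. Let $\tau_0\le\epsilon$ be small, as specified in Step 2, and define $\tau_1$ by \eqref{eqn:tau1} and \eqref{eqn:Y}. Let $\bar\Theta$ agree with $\Theta$, except that for $t<\tau_0$ and $\frac{j-1}n\le\xi<\frac jn$,
\[
\bar u_\omega=0,\qquad(\bar w_\omega,\bar b_\omega)=T(t)\,(\nu,-\vartheta_j),\qquad T(t)=\frac{\epsilon}{\sqrt{\max(t,\tau_1)}} .
\]
These weights are pointwise large but small in $L^2$, because
\[
\int_0^{\tau_0}T(t)^2\rd t=\epsilon^2\Big(1+\log\frac{\tau_0}{\tau_1}\Big)=\epsilon^2+\frac{3\sqrt2\,Y}{\kappa\eta}\,\epsilon .
\]
The $L^2$ norm of the original weights on $\{t<\tau_0\}$ also tends to zero with $\epsilon$. Therefore
\begin{equation}\label{eqn:close}
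\sup_N\ \dist(\bar\Theta^{\epsilon,N},\Theta)\to0\qquad\text{as }\epsilon\to0 .
\end{equation}

\paragraph{Step 2: Many early neurons stay saturated.}
Follow the flow from $\bar\Theta^{\epsilon,\infty}$. Fix a time $s$ with $\tau=\tau(s)\ge\tau_1$, take $P$ and $\zeta$ from Lemma~\ref{lem:window}, and put
\[
h_*=\frac{\chi\epsilon}{4\sqrt\tau}.
\]
Group the neurons with $t<\tau$ into $n$-tuples $\omega_j=(t,\xi+\frac{j-1}n)$, $1\le j\le n$, indexed by $(t,\xi)\in[0,\tau)\times[0,\frac1n)$. Call a tuple \emph{regular} if all its members satisfy $P_\omega\le1/\tau$ and $\zeta_\omega\le h_*$. By Chebyshev's inequality, the neurons violating one of these bounds have measure at most
\[
\eta^2\tau+\frac{16\eta^2\tau}{\chi^2}\le\frac{17\tau}{36n}.
\]
So the regular tuples cover a set of neurons of measure at least $\tau/2$.

Consider a regular tuple. Suppose that $\max_jG_{\omega_j}\le h_*$ on $[0,s']$, for some $s'\le s$. We have $T(t)\ge\epsilon/\sqrt\tau$ and $\eta\le\chi/4$. Lemma~\ref{lem:window} then gives, on $[0,s']$ and for all $i,j$,
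\begin{equation}\label{eqn:saturated}
\Sigma_{ji}\,h_{\omega_j}(x_i)\ge T(t)(\chi-\eta)-2h_*\ge h_* .
\end{equation}
Since $h_*\ge\chi\epsilon/(4\sqrt{\tau_0})$, we have $h_*\ge h_0$ if $\tau_0$ is small.

The members of the tuple have the same depth, so they receive the same backward signal. By \eqref{eqn:pointwise}, $\dot u_{\omega_j}=-\EE[\phi_{\omega_j}\,r\,p(t)]$. Applying \eqref{eqn:signs} with $v_i=r(x_i)\,p(t;x_i)$, we bound that signal by the speed of the outer weights:
\[
\big(\EE|r\,p(t)|^2\big)^{1/2}\le\kappa^{-1}\sum_{j}|\dot u_{\omega_j}| .
\]
Let $\bar\sigma(h_*)=\sup_{|h|\ge h_*}|\sigma'(h)|$. Using \eqref{eqn:pointwise}, $|u_{\omega_j}|\le1/\tau$, and $|z(t)|\le R+1$, we get
\[
|\dot b_{\omega_j}|+|\dot w_{\omega_j}|\le(R+2)\,\frac{\bar\sigma(h_*)}{\kappa\tau}\sum_{j'}|\dot u_{\omega_{j'}}| .
\]
Integrate in time, and use $P_{\omega_{j'}}\le1/\tau$ again. This gives
\[
G_{\omega_j}(s')\le\frac{n(R+2)^2}{\kappa}\,\frac{\bar\sigma(h_*)}{\tau^2}
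=\frac{n(R+2)^2}{\kappa}\Big(\frac4{\chi\epsilon}\Big)^4h_*^4\,\bar\sigma(h_*).
\]
By Assumption~\ref{assum}, $h_*^3\bar\sigma(h_*)\to0$ as $h_*\to\infty$. We now fix $\tau_0$, depending only on $\epsilon$, $\sigma$, and the inputs, so small that $h_*\ge h_0$ and the last expression is at most $h_*/2$ for every $\tau\le\tau_0$. Since $G_{\omega_j}$ is continuous in time and starts at zero, it never reaches $h_*$ on $[0,s]$. Thus \eqref{eqn:saturated} holds at time $s$ for a.e.\ regular tuple.

\paragraph{Step 3: Conclusion.}
For $g\in L^2(\mu)$, apply \eqref{eqn:signs} with $v_i=g(x_i)$ and integrate over the regular tuples. This gives $\|\EE[g\phi]\|^2\ge\frac\tau2\kappa^2\|g\|^2$. By Lemma~\ref{lem:bypass},
\begin{equation}\label{eqn:coercive}
\|\EE[g\nabla F]\|\ge\alpha\sqrt{\tau(s)}\,\|g\|\qquad\text{whenever }\tau(s)\ge\tau_1 .
\end{equation}
With $g=r$, Lemma~\ref{lem:length} shows that $\tau(s)>\tau_1$ for all $s$, and that the flow converges to zero loss. At the limit, $\|\EE[g\nabla F]\|\ge\alpha\sqrt{\tau_1}\,\|g\|$ by continuity, so the gradients $\nabla F(x_i)$ are linearly independent.

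Hence $\bar\Theta^{\epsilon,\infty}$ is trainable. By \eqref{eqn:truncate} and Lemma~\ref{lem:open}, so is $\bar\Theta^{\epsilon,N}\in\cI$ for large finite $N$. Together with \eqref{eqn:close}, this proves density.\qed

\section{Proof of Theorem~\ref{thm:population}}\label{app:population}

\paragraph{Part 1.}
Take any sequence $(\epsilon_k,T_k,N_k)$ with $\epsilon_k\to0$. By \eqref{eqn:energy} and \eqref{eqn:Y}, the increments are bounded by $Y\sqrt S$ on $[0,S]$. So the layers $t<\epsilon_k$ move the input by a vector $\iota^k(x,s)$ with $|\iota^k|\le Y\sqrt{\epsilon_kS}$.

Let $\Theta^k$ and $X^k$ be the initialization and the increment with all weights in those layers replaced by zero. Then $\dist(\Theta^k,\Theta)\to0$. On the input $x+\iota^k$, the network $\Theta^k+X^k$ has the same $z(t)$ and $p(t)$ for $t\ge\epsilon_k$ as the actual network has on $x$. Its zeroed neurons have $\phi_\omega=\beta_\omega=0$, so their gradients vanish. Thus $X^k$ solves the equation in Lemma~\ref{lem:stability}, which gives the claim.

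\paragraph{Part 2.}
Define $\mathcal S:L^2(\mu)\to L^2([0,1])$ by $(\mathcal Sg)(\xi)=\EE[g(x)\sign(\nu_\xi\cdot x+\nu_\xi^0)]$. This operator is injective. Indeed, if $\mathcal Sg=0$, then $\EE[g\sign(\nu\cdot x+\nu^0)]=0$ for a.e.\ $(\nu,\nu^0)\in\RR^{d+1}$. Differentiating in $\nu^0$ in the sense of distributions shows that the image of $g\mu$ under $x\mapsto\nu\cdot x$ vanishes for a.e.\ $\nu$. So the Fourier transform of $g\mu$ is zero.

Follow the flow from $\bar\Theta^{\epsilon,\infty}$, with $\tau_0=\epsilon$. Given a tolerance $\kappa>0$, choose $\eta\in(0,1]$ such that $\{\xi:|\nu_\xi^0|\le3\eta\}$ has measure at most $\kappa^2/8$. We claim that for each fixed $\tau_1>0$ and all sufficiently large $T$,
\begin{equation}\label{eqn:steps}
\|\EE[g\nabla F]\|\ge\epsilon\sqrt{\tau}\,\big(\|\mathcal Sg\|-\kappa\|g\|\big)\qquad\text{whenever }\tau=\tau(s)\ge\tau_1 .
\end{equation}
By Lemma~\ref{lem:window}, for $t<\tau$,
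\[
\big|h_\omega(x)/T-(\nu_\xi\cdot x+\nu_\xi^0)\big|\le\eta+(G_\omega+\zeta_\omega)/T,\qquad\|G+\zeta\|\le(R+2)\tau_1^{-1/2}+1 .
\]
By rotation invariance, $\nu_\xi\cdot x+\nu_\xi^0$ has the law of $\sqrt{1+|x|^2}\,\nu_\xi^0$. So the neurons with $|\nu_\xi\cdot x+\nu^0_\xi|\le3\eta$ form a fraction at most $\kappa^2/8$ of $\{t<\tau\}$. Those with $G_\omega+\zeta_\omega>\eta T$ form a fraction $O(T^{-2})$, uniformly in $\tau\ge\tau_1$. For all the others, $h_\omega(x)$ has the sign of $\nu_\xi\cdot x+\nu_\xi^0$ and modulus at least $\eta T$. For large $T$ we conclude that
\[
\sup_{|x|\le R}\ \frac1\tau\int_{t<\tau}\big|\phi_\omega(x)-\sign(\nu_\xi\cdot x+\nu_\xi^0)\big|^2\rd\omega\le\kappa^2 .
\]
Now \eqref{eqn:steps} follows from \eqref{eqn:key}.

For finite data, choose $\kappa$ with $\|\mathcal Sg\|\ge2\kappa\|g\|$ for all $g$. Put $\alpha=\epsilon\kappa$, define $\tau_1$ by \eqref{eqn:tau1}, and then take $T$ large. Inequality \eqref{eqn:steps} implies \eqref{eqn:coercive}, and we conclude as in Step 3 of Appendix~\ref{app:generic}.

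For general data, put $\delta_1=\sqrt{\delta/8}$. Since $\mathcal S^*$ has dense range, there is $f\in L^2([0,1])$ with $\|y-\mathcal S^*f\|\le\delta_1$. Put
\[
\kappa=\frac{\delta_1}{1+\|f\|},\qquad C_2=|a_0|+2+\frac{\|f\|}\epsilon,\qquad\alpha=\frac{2\delta_1}{C_2}.
\]
Define $\tau_1$ by \eqref{eqn:tau1}, and then take $T$ large. We have $\EE[rF]=a\cdot\nabla_aE$ and $|a|\le|a_0|+1+\Lambda\le(|a_0|+2)\tau^{-1/2}$. Therefore, whenever $\tau\ge\tau_1$,
\begin{align*}
\|r\|^2=\EE[rF]-\EE[ry]&\le|a|\,\|\nabla E\|+\|f\|\,\|\mathcal Sr\|+\delta_1\|r\|\\
&\le C_2\,\tau^{-1/2}\|\nabla E\|+2\delta_1\|r\| .
\end{align*}
Suppose that $\|r\|\ge4\delta_1$ at all times. Then $\|\nabla E\|\ge\alpha\sqrt\tau\,\|r\|$ whenever $\tau\ge\tau_1$, and Lemma~\ref{lem:length} gives $E\to0$, a contradiction. Hence $E(S)<8\delta_1^2=\delta$ for some finite $S$. By \eqref{eqn:truncate} and Lemma~\ref{lem:stability}, the same holds for $\bar\Theta^{\epsilon,N}$ with $N$ large. The loss is nonincreasing, so the proof is complete.\qed

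\section{Proofs of Theorem~\ref{thm:finite} and Proposition~\ref{prop:failure}}\label{app:finite}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Relabel the neurons of each layer so that the second coordinates of the points $\omega_{l,m}$ increase with $m$. This does not change the loss along \eqref{eqn:disflow}. Let $\theta^{L,M}$ be the step function equal to $\theta_{l,m}$ on the cell $(l,m)$.

The map $\theta\mapsto\theta^{L,M}$ is linear, and the mean of $\|\theta^{L,M}\|^2$ equals $\|\theta\|^2$. The $m$-th of $M$ ordered uniform variables has mean $m/(M+1)$ and variance at most $1/M$. So $\|\theta^{L,M}-\theta\|\to0$ in mean square when $\theta$ is continuous, and by density for every $\theta\in L^2$.

In part 1, there is $k$ such that every finite network with $L\ge k$ and within distance $1/k$ of $\Theta$ satisfies $E(s)\le ke^{-s/k}$ for all $s$. Otherwise a sequence of exceptions would contradict Lemma~\ref{lem:open}. The sampled network meets these conditions with probability tending to one. Part 2 follows in the same way from Lemma~\ref{lem:stability}.
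\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:failure}]
Let $O=\operatorname{diag}(1,-1,\dots,-1)$ act on $u$ and $w$, and trivially on $b$. Consider the increments with $\tilde a\in\RR e_1$ and $\tilde\theta_\omega=\Phi(t,\theta_\omega(0))$, where $\Phi(t,O\theta)=O\Phi(t,\theta)$. They form a closed subspace, which is preserved by $\Pi$.

For such an increment, the law of the weights at each depth is $O$-invariant. By uniqueness for the forward and backward equations, $z(t;x)$ and $p(t;x)$ lie in $\RR e_1$. By \eqref{eqn:pointwise}, the gradient belongs to the same subspace. So the flow stays in it, by Appendix~\ref{app:existence}.

On $\RR e_1$, the hidden state solves a scalar ODE whose Lipschitz constant $\int|u||w|\rd\xi$ is integrable in $t$. Its flow preserves order, so $F$ is monotone in $x$. A monotone fit to the values $0,1,0$ has total squared error at least $1/2$. Hence $E\ge1/12$.
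\end{proof}

\section{Proof of Theorem~\ref{thm:wide}}\label{app:wide}
After dividing the $\theta_{l,m}$ by $\sqrt{LM}$, training is the Euclidean gradient flow of $E$. For ReLU, $E$ is locally Lipschitz and semialgebraic. Solutions of the Clarke subgradient inclusion for such a function satisfy $\dot E=-|\dot\Theta|^2$ a.e.\ \cite[Lemma 5.2 and Theorem 5.8]{Davis}. Thus \eqref{eqn:energy} holds in all cases, and solutions are global.

We use several identities that are affine in the gradient, with coefficients continuous in $\Theta$. If such an identity holds at all nearby points of differentiability, it holds for every Clarke subgradient $\Gamma$, by taking limits and convex combinations.

\paragraph{The rate.}
For $A\in GL(D)$, the change $(\mathbf W,\mathbf U)\mapsto(\mathbf WA^{-1},\mathbf UA^\top)$ replaces each $z_l$ by $Az_l$ and leaves $F$ unchanged. Differentiating at $A=I$ gives $\mathbf W^\top\Gamma_{\mathbf W}=\Gamma_{\mathbf U}^\top\mathbf U$. Hence $\mathbf W^\top\mathbf W-\mathbf U^\top\mathbf U$ is constant in $s$.

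Suppose that $\gamma>0$. There is a subspace $\mathcal K\subset\ker\mathbf U(0)$ of dimension $LM+1$ on which $|\mathbf W(0)e|^2\ge\gamma|e|^2$. By the conservation law, $|\mathbf W(s)e|^2\ge\gamma|e|^2$ on $\mathcal K$ for all $s$. So the vector
\[
e=(\mathbf W|_{\mathcal K})^{-1}(1,0,\dots,0)
\]
is defined and continuous near the trajectory, and $|e|^2\le1/\gamma$ along it.

For $v\in\RR^d$, replacing $V$ by $V+ev^\top$ changes no preactivation and adds $v\cdot x$ to $F(x)$. Therefore $\Gamma_V^\top e=\EE[r\,x]$, and
\[
-\dot E\ge|\Gamma_V|^2\ge\gamma\,|\EE[r\,x]|^2\ge2\gamma\lambda E .
\]

\paragraph{Parts 1 and 2.}
If $D\ge2LM+d+1$, the rows of $\mathbf W$ and $\mathbf U$ are jointly linearly independent outside a null set. Then $\mathbf W$ maps $\ker\mathbf U$ onto $\RR^{LM+1}$, so $\gamma>0$.

For part 2, condition on $\mathbf U$. In an orthonormal basis of $\ker\mathbf U$, the restriction of $\mathbf W$ is a standard Gaussian matrix with $k_1=LM+1\le D/9$ rows and $k_2\ge8D/9$ columns, with each row multiplied by a number at least $D^{-1/2}$. The least singular value of such a standard Gaussian matrix is at least $\sqrt{k_2}-\sqrt{k_1}-v$ with probability at least $1-\exp(-v^2/2)$ \cite[Theorem II.13]{DS}. Take $v=\sqrt D/10$, and note that $\sqrt{8/9}-1/3-1/10>1/2$.

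\paragraph{Part 3.}
Select $D$ neurons, and give the $j$-th one the weights $w=e_j$ and $u=-2LMe_j$. Set all other neurons to zero, and let $a=(1,\dots,1)$. Each coordinate of the hidden state is replaced exactly once by minus its absolute value. So $a\cdot z_L=-\sum_j|(z_0)_j|\le-|z_0|$. By continuity and positive homogeneity in $z_0$, we have $a\cdot z_L\le-|z_0|/2$ for all $(a,u,w)$ in a ball $\mathcal B$ around this point.

While $(a,u,w)\in\mathcal B$, all outputs are nonpositive, so $E\ge\frac12\|y\|^2$. Let $P$ be the orthogonal projection onto the span of the inputs, and let $v$ be the Frobenius norm of $VP$. We have $\Gamma_V=\Gamma_VP$. Euler's identity for the homogeneous map $V\mapsto F$ gives
\[
-\frac12\frac{\mathrm d}{\mathrm ds}v^2=\langle\Gamma_V,V\rangle=\EE[rF]\ge\EE\big[y|F|\big]\ge cv ,
\]
with $c>0$ depending only on the data. So $v$ vanishes from time $v(0)/c$ on, if not earlier. The loss is then constant, and the trajectory stops. By \eqref{eqn:energy}, the total displacement is at most $\sqrt{E(0)v(0)/c}$. If $V(0)$ is small and $(a,u,w)(0)$ is near the center of $\mathcal B$, the trajectory therefore never leaves $\mathcal B$.\qed

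\end{document}
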